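\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Odd}{Odd}

\begin{document}

\title{Invariant cones for connected semigroups in semisimple Lie groups and controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a connected semisimple Lie group with finite center, and let $S$ be a connected subsemigroup contained in no proper closed subgroup. We prove that the closure of $S$ has interior points, so that $S$ has a flag type. We then show that $S$ preserves a nonzero proper closed convex cone in a finite dimensional real irreducible representation if and only if the highest weight space is a line and the flag type contains every simple root at which the highest weight is odd. This yields a criterion for every connected semigroup of invertible real matrices and, for split groups, a controllability criterion in terms of the fundamental representations.
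\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 22E46, 22A15, 20M20, 93B05

\section{Introduction}

This paper determines when a connected semigroup of invertible matrices leaves a convex cone invariant. The question comes from control theory. The trajectories of a bilinear system
\begin{equation}\label{bil}
\dot x=Ax+uBx,\qquad x\in\R^d\setminus\{0\},\ u\in\R,
\end{equation}
are described by the connected semigroup generated by the matrices $e^{t(A+uB)}$, $t\ge0$, and an invariant cone is an obstruction to controllability.

Do Rocio, San Martin and Santana \cite{RSS} related invariant cones in $\R^d$ to the flag type $\Theta(S)$ of a semigroup. Castelani, Cossich, Santana and Viscovini \cite{CCSV} extended their work as follows: a connected semigroup $S\subset{\rm Sl}(d,\R)$ with nonempty interior has an invariant cone in $\bigwedge^k\R^d$ if and only if $k\in\Theta(S)$. Thus such a semigroup is proper exactly when it preserves a cone in one of these spaces, $1\le k\le d-1$.

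We improve this theorem by allowing any semisimple group with finite center and any representation, and by removing the hypothesis on the interior. Let $G$ be connected and semisimple with finite center, and let $S\subset G$ be a connected semigroup that lies in no proper closed subgroup. We show that $S$ has a flag type $\Theta(S)$, which is a set of simple restricted roots. Our main result, Theorem \ref{main}, says that $S$ has an invariant cone in the real irreducible representation $V$ with highest restricted weight $\lambda$ if and only if
\[
\dim V^\lambda=1\quad\text{and}\quad \frac{2\langle\lambda,\alpha\rangle}{\langle\alpha,\alpha\rangle}\ \text{ is even for every simple root }\alpha\notin\Theta(S).
\]
The condition on closed subgroups can always be met by passing to the closure of the group generated by $S$. In this way we obtain a criterion for \emph{every} connected semigroup in ${\rm Gl}(d,\R)$ (Corollary \ref{matrices}). We also find all families of irreducible representations that can play the role of the exterior products in the controllability criterion (Theorem \ref{test}). Connectedness cannot be dropped, by an example in \cite{CCSV}.

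The main difficulty is that the theory of flag type needs interior points. We prove that they are automatic: with $G$ and $S$ as above, $\cl S$ has nonempty interior, and so does $S$ itself if it is path connected or $\sigma$-compact (Theorem \ref{interior}). This is a semigroup version of Yamabe's theorem on arcwise connected subgroups \cite{Ya,Go}. Interior points are classical when the infinitesimal generators of $S$ generate the Lie algebra (see Hofmann and Ruppert \cite{HR}), but here no differentiable curves in $S$ are given, and $S$ may stay away from the identity. In $\R^n$, Banakh, Jab{\l}o\'nska and Jab{\l}o\'nski \cite{BJJ} showed that the sum of $n$ copies of a continuum lying in no hyperplane has interior points. In a noncommutative group the successive factors of a product are distorted by larger and larger conjugations. We compensate for this by choosing the sizes of the factors with a fixed point argument. A related result, obtained by other methods, is de Saxc\'e's theorem \cite{Sa} that a dense Borel subsemigroup of a simple Lie group has zero or full Hausdorff dimension.

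On the side of cones, the case $S=G$ is Vinberg's theorem \cite{Vi} combined with the Cartan--Helgason theorem. Benoist \cite{Be} characterized the irreducible linear groups with an invariant cone by the signs of the leading eigenvalues of their proximal elements, and used highest weights modulo $2$ to describe their Zariski closures. For connected semigroups we show that the flag type alone decides these signs. Once interior points are available, our argument develops the lifting of the invariant control set used in \cite{RSS,CCSV}. It is close to the description of invariant control sets on a maximal compact subgroup by San Martin and Santana \cite{SS}, extended by Patr\~ao and dos Santos \cite{PS}.

Section 2 fixes the notation and states the known results that we use. Section 3 proves the existence of interior points. Section 4 contains the main theorem and its consequences for controllability. Section 5 treats convex sets and reducible representations, and Section 6 gives examples.

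\section{Preliminaries}

Semigroups are nonempty and need not contain the identity. Representations are real, nonzero and finite dimensional. As in \cite{CCSV}, a \textbf{cone} in $V$ is a closed convex cone different from $\{0\}$ and $V$. A cone $W$ is \textbf{pointed} if $W\cap-W=\{0\}$ and \textbf{generating} if $W-W=V$. A \textbf{continuum} is a nonempty compact connected set.

We call a semigroup $S$ \textbf{full} in a Lie group $G$ if no proper closed subgroup of $G$ contains it. In that case every $S$-invariant subspace of a representation is $G$-invariant, so an $S$-invariant cone in an irreducible representation is pointed and generating. Every semigroup is full in the closure of the group it generates. If $S$ is connected then so is this group, because it is generated by the connected set $S^{-1}S\supset S\cup\{1\}$.

For the rest of this section $G$ is a connected semisimple Lie group with finite center (see \cite{Kn} for the structure theory). Choose a Cartan involution $\theta$, with Cartan decomposition $\g=\mathfrak k\oplus\mathfrak s$, a maximal abelian subspace $\mathfrak a\subset\mathfrak s$ and an open Weyl chamber $\mathfrak a^+$. Let $\Sigma$ be the set of simple restricted roots and $N^\pm=\exp\mathfrak n^\pm$ the corresponding nilpotent subgroups. Let $M$ be the centralizer of $\mathfrak a$ in $K=\exp\mathfrak k$, and $M_0$ its identity component.

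For $\Theta\subset\Sigma$ let $P_\Theta$ be the standard parabolic subgroup whose Levi factor has simple roots $\Sigma\setminus\Theta$. Let $\F_\Theta=G/P_\Theta$, with origin $x_\Theta$. This is the convention of \cite{CCSV}, in which $\F_{\{k\}}$ is the Grassmannian of $k$-planes; most other references use the complementary set. We write $\F=\F_\Sigma$, $x_0=x_\Sigma$ and $\pi_\Theta:\F\to\F_\Theta$ for the projection. The cell $N^-x_\Theta$ is open, dense and diffeomorphic to a Euclidean space.

The choices above are \textbf{adapted} to a semigroup $T$ if $\exp\mathfrak a^+$ meets $\inte T$. Different choices are conjugate, so they give the same flag manifolds with different origins. The next theorem is due to San Martin \cite{SM} and San Martin and Tonelli \cite{ST}; see also \cite{DSU}. For compact $G$ it only says that $T=G$.

\begin{theorem}\label{flag}
Let $T\subset G$ be a semigroup with nonempty interior. Adapted choices exist, and for each of them the following statements hold.
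\begin{itemize}
\item[a)] There is a unique minimal nonempty closed $T$-invariant set $C\subset\F$, the invariant control set, and $x_0\in C$.
\item[b)] There is a smallest $\Theta\subset\Sigma$ with $C=\pi_\Theta^{-1}(\pi_\Theta(C))$. It is called the \textbf{flag type} $\Theta(T)$, and it satisfies $\pi_{\Theta(T)}(C)\subset N^-x_{\Theta(T)}$.
\item[c)] $\Theta(T)=\emptyset$ if and only if $T=G$.
\item[d)] If $\g$ is simple and $T$ is transitive on some $\F_\Theta$ with $\Theta\ne\emptyset$, then $T=G$.
\end{itemize}
\end{theorem}

For $\alpha\in\Sigma$ let $H_\alpha\in\mathfrak a$ be the coroot, so that $\mu(H_\alpha)=2\langle\mu,\alpha\rangle/\langle\alpha,\alpha\rangle$. Choose $E_\alpha\in\g_\alpha$ with $[E_\alpha,-\theta E_\alpha]=H_\alpha$, and put $Z_\alpha=E_\alpha+\theta E_\alpha\in\mathfrak k$. Since $\exp(\pi Z_\alpha)\in M$, the curve
\[
c_\alpha(t)=\exp(tZ_\alpha)x_0,\qquad 0\le t\le\pi,
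\]
is a loop in $\F$. We use the following known fact.

\begin{lemma}\label{loops}
The fiber $\pi_\Theta^{-1}(x_\Theta)$ is connected and contains the loops $c_\alpha$, $\alpha\notin\Theta$. These loops generate its fundamental group.
\end{lemma}

Indeed, the Bruhat cells form a CW decomposition of the fiber with one vertex. Its $1$-cells are traced by the loops $c_\alpha$, $\alpha\notin\Theta$, for which $\dim(\g_\alpha+\g_{2\alpha})=1$ (see \cite{Wi}).

Every representation $V$ carries an inner product for which $\mathfrak k$ acts by skew-symmetric and $\mathfrak s$ by symmetric operators. We fix one. Then $V$ is the orthogonal sum of its weight spaces $V^\mu$, $\mu\in\mathfrak a^*$. By the representation theory of $\mathfrak{sl}(2,\R)$, the numbers $\mu(H_\alpha)$ are integers and
\begin{equation}\label{sign}
\exp(\pi Z_\alpha)v=(-1)^{\mu(H_\alpha)}v,\qquad v\in V^\mu.
\end{equation}
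An irreducible representation $V$ with highest weight $\lambda$ is \textbf{proximal} if $\dim V^\lambda=1$. In that case $\varphi(gx_0)=gV^\lambda$ defines a continuous equivariant map $\varphi:\F\to\mathbb P(V)$, and we put
\[
\Odd(V)=\{\alpha\in\Sigma;\ \lambda(H_\alpha)\text{ is odd}\}.
\]
We say that $V$ is \textbf{$\Theta$-admissible} if it is irreducible, proximal and $\Odd(V)\subset\Theta$.

\section{Interior of connected semigroups}

In this section $G$ is an arbitrary connected Lie group. We begin with two lemmas about an $n$-dimensional vector space $E$, $n\ge1$. Put $b=1/(2n)$. We say that sets $\Lambda_1,\ldots,\Lambda_\ell\subset E$ are \textbf{balanced} for a Euclidean norm $\|\cdot\|$ if they lie in the closed unit ball and, for every unit vector $\xi$, there are at least $\ell/(2n^2)$ indices $j$ such that $\Lambda_j$ contains a point $X$ with $|\langle\xi,X\rangle|\ge b$.

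The first lemma says that the sum of many balanced continua covers a ball, even after a bounded perturbation. Brouwer's theorem is used much as in Goto's proof \cite{Go} of Yamabe's theorem.

\begin{lemma}\label{cover}
There is an integer $\ell=\ell(n)$ with the following property. Let $\Lambda_1,\ldots,\Lambda_\ell$ be balanced continua containing $0$. Let $\beta(X_1,\ldots,X_\ell)\in E$ be defined and continuous for $\|X_j\|\le2$, with
\[
\|\beta(X_1,\ldots,X_\ell)-(X_1+\cdots+X_\ell)\|\le1.
\]
Then $\beta(\Lambda_1\times\cdots\times\Lambda_\ell)$ contains a ball of radius $1$.
\end{lemma}

\begin{proof}
Let $q=(8n+4)b^{-n}$. Partition the unit ball into $p=p(n)$ sets of diameter at most $1/q$, and put $\ell=2n^2(n+p)q$.

We choose inductively vectors $w_1,\ldots,w_n$ and disjoint sets $J_1,\ldots,J_n$ of $q$ indices each. At step $k$ take a unit vector $\xi$ orthogonal to $w_1,\ldots,w_{k-1}$. There are at least $pq$ unused indices $j$ for which some $v_j\in\Lambda_j$ has $|\langle\xi,v_j\rangle|\ge b$. For $q$ of them the points $v_j$ lie in the same set of the partition. Let $J_k$ consist of these indices, and let $w_k$ be one of these points.

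The map $w:\R^n\to E$, $w(u)=\sum u_kw_k$, has columns of norm at most $1$ and $|\det w|\ge b^n$. By Cramer's rule,
\begin{equation}\label{cramer}
\|w^{-1}y\|_\infty\le b^{-n}\|y\|.
\end{equation}

Fix $0<\eta<1$. For each chosen $j$ the open $\eta$-neighborhood of $\Lambda_j$ is path connected. Take a path $\gamma_j$ in it, defined on $\R$, with $\gamma_j(t)=0$ for $t\le0$ and $\gamma_j(t)=v_j$ for $t\ge1$. For $u\in[0,q]^n$ put $X_j(u)=\gamma_j(u_k-r+1)$ if $j$ is the $r$-th element of $J_k$, and $X_j(u)=0$ for the unused indices. Among the points $X_j(u)$, $j\in J_k$, the first $\lfloor u_k\rfloor$ are within $1/q$ of $w_k$. The next one, if any, has norm at most $2$, and the others vanish. Hence $\|\sum_{j\in J_k}X_j(u)-u_kw_k\|\le4$. So $F(u)=\beta(X_1(u),\ldots,X_\ell(u))$ satisfies
\[
\|F(u)-w(u)\|\le4n+1.
\]

Let $u_0$ be the center of the cube and let $\|y-w(u_0)\|\le1$. By (\ref{cramer}), the continuous map
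\[
u\mapsto u+w^{-1}(y-F(u))=u_0+w^{-1}\big(y-w(u_0)+w(u)-F(u)\big)
\]
sends the cube into itself, because $b^{-n}(4n+2)=q/2$. At a fixed point we have $F(u)=y$. The point $w(u_0)$ does not depend on $\eta$, so letting $\eta\to0$ and using compactness gives $y\in\beta(\Lambda_1\times\cdots\times\Lambda_\ell)$.
\end{proof}

The second lemma produces balanced sets. It is a nonlinear variant of Forster's radial isotropic position \cite{Fo}, with growing families of sets in place of scalar multiples of vectors.

\begin{lemma}\label{balance}
Let $\Lambda_j(t)\subset E$, $1\le j\le\ell$, $0\le t\le\tau$, be compact sets depending continuously on $t$ in the Hausdorff metric, where $\tau>0$. Suppose that $\Lambda_j(0)=\{0\}$ and that $\Lambda_j(t)$ spans $E$ for $t>0$. Then there are $t_1,\ldots,t_\ell\in(0,\tau]$ and a Euclidean norm for which $\Lambda_1(t_1),\ldots,\Lambda_\ell(t_\ell)$ are balanced.
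\end{lemma}

\begin{proof}
For $\xi\in E^*$ put $\psi_{j,t}(\xi)=\max_{X\in\Lambda_j(t)}\xi(X)^2$. For $t>0$ consider the ellipsoid of least volume containing $\Lambda_j(t)\cup-\Lambda_j(t)$, and let $Q_{j,t}$ be the square of its support function. Put $Q_{j,0}=0$. These are quadratic forms on $E^*$, and John's theorem gives
\[
\psi_{j,t}\le Q_{j,t}\le n\psi_{j,t}.
\]
They are continuous in $t$. For $t>0$ this is the continuity of the minimal ellipsoid of a convex body, and at $t=0$ it follows from the inequality.

On the simplex $\Delta=\{(t_1,\ldots,t_\ell);\ t_j\ge0,\ \sum t_j=\tau\}$ the form $Q=\sum_jQ_{j,t_j}$ is positive definite. The functions
\[
f_j(t_1,\ldots,t_\ell)=\frac{\tau}{n}\tr(Q^{-1}Q_{j,t_j})
\]
define a continuous map $f:\Delta\to\Delta$. It sends each face into itself, since $t_j=0$ implies $f_j=0$. The linear homotopy from $f$ to the identity therefore preserves the boundary, so $f$ has degree one and is onto. At a preimage of the barycenter we have $\tr(Q^{-1}Q_{j,t_j})=n/\ell$, and in particular $t_j>0$, for all $j$.

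Give $E$ the Euclidean norm whose dual norm is $\|\xi\|^2=(n/\ell)Q(\xi)$. Each $Q_{j,t_j}$ then has trace $1$, so $\Lambda_j(t_j)$ lies in the unit ball. For $\|\xi\|=1$,
\[
\sum_j\psi_{j,t_j}(\xi)\ge Q(\xi)/n=\ell/n^2.
\]
Each term is at most $1$, and the terms smaller than $b^2$ add up to at most $\ell/(4n^2)$. Thus at least $\ell/(2n^2)$ terms are at least $b^2$.
\end{proof}

Now let $S$ be a full semigroup in $G$, and fix a norm $|\cdot|$ on $\g$. Let $\mathcal A\subset{\rm End}(\g)$ be the linear span of $\Ad(G)$. It is an algebra containing $\ad(\g)$, and it is already spanned by $\Ad(S)$. To see this, note that the span of $\Ad(S)$ is an algebra which, by the Cayley--Hamilton theorem, contains the identity and the inverses of its invertible elements. The elements of $G$ that $\Ad$ maps into this span form a closed subgroup containing $S$.

Call an ideal $\mathfrak i\subset\g$ \textbf{filled} if $\exp(U)s\subset S$ for some $s\in S$ and some neighborhood $U$ of $0$ in $\mathfrak i$. The zero ideal is filled. The sum of two filled ideals is filled, by the submersion theorem and the identity
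\[
\exp(U_1)s_1\exp(U_2)s_2=\exp(U_1)\exp(\Ad(s_1)U_2)s_1s_2 .
\]
So there is a largest filled ideal $\mathfrak i_0$. Let $I_0$ be its analytic subgroup. The next proposition is the main step.

\begin{proposition}\label{key}
Let $s\in S$, and let $L(t)$, $0\le t\le1$, be a continuous nondecreasing family of continua in $\g$ with $L(0)=\{0\}$ and $\exp(L(t))s\subset S$. Then $L(t)\subset\mathfrak i_0$ for some $t>0$.
\end{proposition}

\begin{proof}
The span of $\mathcal AL(t)$ is an ideal that contains $L(t)$ and grows with $t$. Hence it equals a fixed ideal $\mathfrak i$ for all $t$ in some interval $(0,t_0]$. We show that $\mathfrak i$ is filled. We may assume that $n=\dim\mathfrak i\ge1$. Let $\ell=\ell(n)$ and $m=\dim\mathcal A$.

Put $g_1=1$ and $g_{i+1}=g_isa_i$ for $1\le i\le m$, with $a_i\in S$. Since $\Ad(g_is)\Ad(S)$ spans $\mathcal A$, we can choose the $a_i$ so that $\Ad(g_1),\ldots,\Ad(g_m)$ is a basis of $\mathcal A$. Let $g=g_{m+1}=sa_1\cdots sa_m$. For $X\in L(t)$, replacing the $i$-th factor $s$ of this product by $\exp(X)s$ shows that $\exp(\Ad(g_i)X)g\in S$. Define
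\[
\Lambda_j(t)=\bigcup_{i=1}^m\Ad(g^{j-1}g_i)L(t),\qquad 1\le j\le\ell.
\]
These are continua containing $0$, and they span $\mathfrak i$ for $0<t\le t_0$. If $X_j\in\Lambda_j(t_0)$, then
\begin{equation}\label{prod}
\exp X_1\cdots\exp X_\ell\; g^\ell=\prod_{j=1}^\ell\big(\exp(\Ad(g^{1-j})X_j)\,g\big)\in S.
\end{equation}

For $0<\tau\le t_0$, Lemma \ref{balance} gives numbers $t_j\le\tau$ and a Euclidean norm $\|\cdot\|$ on $\mathfrak i$ for which the sets $\Lambda_j(t_j)$ are balanced. We claim that the bracket is small in this norm when $\tau$ is small.

Let $D$ be the convex hull of all the sets $\pm\Lambda_j(t_j)$. It lies in the unit ball. Its support function is at least $b$ on unit vectors, so it contains the ball of radius $b$. For each $j$ the operators $\Ad(g^{j-1}g_i)$, $1\le i\le m$, form a basis of $\mathcal A$. Hence there is a constant $c$, independent of $\tau$, such that for all $X\in\g$ and all $i,j$,
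\[
\ad(X)\Ad(g^{j-1}g_i)=\sum_{k=1}^mc_k\Ad(g^{j-1}g_k)\quad\text{with}\quad\sum_k|c_k|\le c|X|.
\]
Applying this to the points of $L(t_j)$ gives $[X,D]\subset c|X|D$. On $D$ we have $|X|\le\rho(\tau)$, where $\rho(\tau)$ is the maximum of $|\cdot|$ on $\bigcup_j\Lambda_j(\tau)$. Therefore
\[
\|[X,Y]\|\le\kappa\|X\|\,\|Y\|\quad(X,Y\in\mathfrak i),\qquad \kappa=c\,b^{-2}\rho(\tau).
\]
Since $\rho(\tau)\to0$ as $\tau\to0$, this proves the claim.

We apply the standard bounds for the Campbell--Hausdorff series \cite[Ch.~II, \S7]{Bo} to the norm $\kappa\|\cdot\|$, for which the bracket has norm at most $1$. When $\kappa$ is small in terms of $\ell$ only, the series defines a continuous $\mathfrak i$-valued map $\beta$ on $\{\|X_j\|\le2\}$ with
\[
\exp X_1\cdots\exp X_\ell=\exp\beta(X_1,\ldots,X_\ell),\qquad \Big\|\beta-\sum_jX_j\Big\|\le C_\ell\,\kappa,
\]
where $C_\ell$ depends only on $\ell$. For small $\tau$, Lemma \ref{cover} and (\ref{prod}) give a nonempty open set $O\subset\mathfrak i$ with $\exp(O)g^\ell\subset S$. The exponential map of the analytic subgroup of $\mathfrak i$ is a local diffeomorphism on a dense subset of $\mathfrak i$, so $\exp(O)$ has interior points in that subgroup. Thus $\mathfrak i$ is filled.
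\end{proof}

We can now prove that interior points exist.

\begin{theorem}\label{interior}
Let $S$ be a full semigroup in a connected Lie group $G$.
\begin{itemize}
\item[a)] If $S$ is path connected, then it lies in a normal analytic subgroup of $G$ and has nonempty interior in the Lie topology of that subgroup.
\item[b)] Suppose that all normal analytic subgroups of $G$ are closed, as happens when $G$ is semisimple or simply connected. If $S$ is path connected, or connected and $\sigma$-compact, then $S$ has nonempty interior in $G$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $\gamma:\R\to S$ be continuous, $u\in\R$ and $s=\gamma(u)$. For small $\delta>0$, Proposition \ref{key} applies to
\[
L(t)=\log\big(\gamma([u-\delta t,u+\delta t])s^{-1}\big).
\]
Hence the coset $I_0\gamma(u)$ is locally constant in $u$, and so constant. It follows that $S\subset I_0s$. As $s^2\in I_0s$, we get $s\in I_0$ and $S\subset I_0$. Since $\mathfrak i_0$ is filled, $S$ has interior points in $I_0$.

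b) It suffices to show that $I_0=G$. If $S$ is path connected, this follows from $S\subset I_0$, because $I_0$ is closed and $S$ is full.

Let $S$ be connected and $\sigma$-compact, and suppose that $I_0\ne G$. Let $p:G\to G/I_0$ be the projection. The semigroup $p(S)$ has more than one point, since otherwise $S\subset I_0$. Take $s_0\in S$ and a neighborhood $U$ of $1$ in $I_0$ with $Us_0\subset S$.

Through each $x\in G$ passes a continuous local section $\sigma$ of $p$, and $\sigma(p(y))\in Uy$ for all $y$ near $x$. So $s_0S$ is a countable union of compact sets $Y_i$, each with a continuous section
\[
\sigma_i:p(Y_i)\to UY_i\subset Us_0S\subset S.
\]
If all the compact sets $p(Y_i)$ were totally disconnected, they would have dimension zero. By the countable sum theorem \cite[Ch.~II]{HW}, so would their union $p(s_0S)$. This is impossible for a connected set with more than one point. Thus some $p(Y_i)$ contains a continuum with more than one point. Its image under $\sigma_i$ is a continuum $Y\subset S$ on which $p$ is injective.

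Fix $s\in Y$. By the existence of order arcs \cite[\S14]{IN}, there is a continuous strictly increasing family of subcontinua $Y(t)\subset Y$ with $Y(0)=\{s\}$. Proposition \ref{key}, applied to $L(t)=\log(Y(\delta t)s^{-1})$ with $\delta$ small, gives $Y(\delta t)\subset I_0s$ for some $t>0$. This contradicts the injectivity of $p$ on $Y$.
\end{proof}

\begin{remark}
Some hypothesis on $G$ is needed in b). If $\phi:\R\to\mathbb T^2$ is a dense one-parameter subgroup, then $\{(t,\phi(u));\ |u|\le t\}$ is a closed, path connected, full semigroup in $\R\times\mathbb T^2$ with empty interior.
\end{remark}

\section{Cones, highest weights and controllability}

From here on, unless stated otherwise, $G$ is a connected semisimple Lie group with finite center and $S$ is a connected full semigroup in $G$. The semigroup $T=\cl S$ is connected, full and $\sigma$-compact, so it has nonempty interior by Theorem \ref{interior}. We define $\Theta(S)=\Theta(T)$. Since $S$ and $T$ have the same closed invariant sets, they have the same invariant cones, and the definition agrees with the usual one when $\inte S\neq\emptyset$.

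We make choices adapted to $T$ and take $h=\exp H\in\inte T$ with $H\in\mathfrak a^+$. First we construct cones.

\begin{proposition}\label{suff}
If $V$ is $\Theta(S)$-admissible, then it contains an $S$-invariant cone.
\end{proposition}

\begin{proof}
Write $\Theta=\Theta(S)$ and $\Omega=\pi_\Theta^{-1}(N^-x_\Theta)$. This open set is a fiber bundle over a Euclidean space. By Lemma \ref{loops} it is connected, and its fundamental group is generated by the loops $c_\alpha$, $\alpha\notin\Theta$.

Let $v$ be a unit highest weight vector. Consider the double covering of $\F$ formed by the pairs $(x,u)$ with $u$ a unit vector in the line $\varphi(x)$. The lift of $c_\alpha$ starting at $(x_0,v)$ is $(c_\alpha(t),\exp(tZ_\alpha)v)$. For $\alpha\notin\Theta$ it is closed, by (\ref{sign}) and admissibility. Hence there is a continuous choice of a unit vector $\sigma(x)\in\varphi(x)$, $x\in\Omega$, with $\sigma(x_0)=v$.

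For $y\in N^-$ we have $\langle yv,v\rangle=1$. So the function $\langle\sigma(x),v\rangle$ does not vanish on the connected set $N^-x_0$, and is positive there. This set is dense in $\Omega$, whence
\[
\langle\sigma(x),v\rangle\ge0\qquad\text{for all }x\in\Omega.
\]

If $g\in T$, then $gx_0\in C\subset\Omega$ by Theorem \ref{flag}. Thus $gv=a(g)\sigma(gx_0)$ for a continuous function $a:T\to\R\setminus\{0\}$. Since $T$ is connected and $a(h)>0$, this function is positive. Therefore $Tv$ lies in the half-space $\{u;\ \langle u,v\rangle\ge0\}$, and it generates an $S$-invariant cone.
\end{proof}

We state the converse for representations that need not be irreducible, since this is needed in Section 5.

\begin{proposition}\label{nec}
Let $W$ be a pointed and generating $S$-invariant cone in a representation $V$. Suppose that $\lambda$ is a weight of $V$ with $\lambda(H)>\mu(H)$ for all other weights $\mu$. Then $V$ has a $\Theta(S)$-admissible subrepresentation with highest weight $\lambda$.
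\end{proposition}

\begin{proof}
The operators $e^{-k\lambda(H)}h^k$ preserve $W$ and converge to the orthogonal projection onto $V^\lambda$. Since $W$ is generating, $W\cap V^\lambda\ne\{0\}$. For $m\in M_0$ near the identity, $mh$ belongs to $T$ and acts on $V^\lambda$ as a positive multiple of $m$. Hence a neighborhood of the identity in $M_0$, and so all of $M_0$, preserves $W\cap V^\lambda$. Averaging a nonzero vector over the compact group $M_0$ gives an $M_0$-fixed vector $v\in W\cap V^\lambda$. It is nonzero because $W$ is pointed.

The maximality of $\lambda(H)$ implies that $\mathfrak n^+v=0$. So the subrepresentation generated by $v$ is $V'=\mathcal U(\mathfrak n^-)v$, where $\mathcal U$ denotes the enveloping algebra. Its weight space of weight $\lambda$ is $\R v$. By complete reducibility $V'$ is irreducible, and it is proximal with highest weight $\lambda$.

Let $\varphi:\F\to\mathbb P(V')$ be the associated map. The set
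\[
\{x\in\F;\ \varphi(x)\subset W\cup-W\}
\]
is closed, $T$-invariant and contains $x_0$. By Theorem \ref{flag} it contains $C$, and hence the fiber $\pi_{\Theta(S)}^{-1}(x_{\Theta(S)})$. So for $\alpha\notin\Theta(S)$ the path $\exp(tZ_\alpha)v$, $0\le t\le\pi$, lies in the disjoint union of $W\setminus\{0\}$ and $-W\setminus\{0\}$. Both sets are closed in $V\setminus\{0\}$, so the path stays in $W$. By (\ref{sign}), $\lambda(H_\alpha)$ is even.
\end{proof}

Together the two propositions give our main result.

\begin{theorem}\label{main}
Let $G$ be a connected semisimple Lie group with finite center, and let $S\subset G$ be a connected semigroup contained in no proper closed subgroup. Then $\cl S$ has nonempty interior. An irreducible representation $V$ contains an $S$-invariant cone if and only if $V$ is proximal and $\Odd(V)\subset\Theta(S)$.
\end{theorem}

\begin{proof}
The first assertion was shown above, and the condition is sufficient by Proposition \ref{suff}. Conversely, an invariant cone in $V$ is pointed and generating, and Proposition \ref{nec} applies to the highest weight of $V$.
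\end{proof}

\begin{remark}
For $G={\rm Sl}(d,\R)$ we have $\Odd(\bigwedge^k\R^d)=\{k\}$. The main theorem of \cite{CCSV} is this case under the additional hypothesis $\inte S\ne\emptyset$.
\end{remark}

In the next result no ambient semisimple group is given. Note that the determinant is positive on a connected semigroup of invertible matrices. Note also that a reducible semigroup always has an invariant cone, namely a subspace.

\begin{corollary}\label{matrices}
Let $S\subset{\rm Gl}(d,\R)$, $d\ge2$, be a connected irreducible semigroup. Let $S_1=\{(\det g)^{-1/d}g;\ g\in S\}$, and let $G$ be the closure of the group generated by $S_1$. Then $S$ has an invariant cone in $\R^d$ if and only if $G$ is semisimple and $\R^d$ is $\Theta(S_1)$-admissible.
\end{corollary}

\begin{proof}
The semigroups $S$ and $S_1$ have the same invariant cones, and $S_1$ is full in the connected group $G$. If $G$ is semisimple, its center is finite because $G$ is linear, and Theorem \ref{main} applies.

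Suppose that $G$ is not semisimple. Its Lie algebra is irreducible, hence reductive, and consists of traceless matrices. By Schur's lemma its center is $\R J$ with $J^2=-1$. A normal analytic subgroup of $G$ is either semisimple (possibly trivial) or the product of such a subgroup with the circle $e^{\R J}$. Semisimple analytic subgroups of ${\rm Gl}(d,\R)$ are closed, so Theorem \ref{interior} gives an interior point $g$ of $\cl S_1$ in $G$. For large $k$ we have $e^{\pi J/k}g\in\cl S_1$. Thus $\cl S_1$ contains both $g^k$ and $-g^k$. An invariant cone $W$ would satisfy $g^kW\subset W\cap-W=\{0\}$, which is impossible.
\end{proof}

We turn to controllability. Call a family $\mathcal V$ of irreducible representations of $G$ a \textbf{test family} if the following holds for every connected full semigroup $S$: it is dense in $G$ exactly when no member of $\mathcal V$ contains an $S$-invariant cone.

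\begin{lemma}\label{realize}
For each $\alpha\in\Sigma$ there is an open connected semigroup $S\subset G$ with $\Theta(S)=\{\alpha\}$.
\end{lemma}

\begin{proof}
Take $H_0\in\mathfrak a$ with $\alpha(H_0)=1$ and $\beta(H_0)=0$ for the other simple roots $\beta$. In exponential coordinates on the open cell of $\F_{\{\alpha\}}$, the elements $\exp tH_0$, $t>0$, act as strict linear contractions. Let $D$ be the closed unit ball in these coordinates. Let $S$ be the connected component of the open semigroup $\{g;\ gD\subset\inte D\}$ that contains these elements. Since $SS$ is connected and meets $S$, the set $S$ is a semigroup. It is full because it is open, and it is not dense because it preserves $D$. So $\Theta=\Theta(S)$ is nonempty.

Let $\beta\neq\alpha$ be simple, with reflection $r_\beta$. As $r_\beta H_0=H_0$, there is $H\in\mathfrak a^+$ near $H_0$ such that $\exp H$ and $\exp(r_\beta H)$ lie in $S$. Both chambers $\mathfrak a^+$ and $r_\beta\mathfrak a^+$ are therefore adapted to $S$. Theorem \ref{flag} gives $r_\beta x_0\in C$, and then $r_\beta x_\Theta\in N^-x_\Theta$. The point $r_\beta x_\Theta$ is fixed by $\exp H$, whose only fixed point in this cell is $x_\Theta$. Hence $r_\beta x_\Theta=x_\Theta$, that is, $\beta\notin\Theta$.
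\end{proof}

\begin{theorem}\label{test}
A family $\mathcal V$ is a test family if and only if no proximal member has $\Odd(V)=\emptyset$ and, for every $\alpha\in\Sigma$, some proximal member has $\Odd(V)=\{\alpha\}$. If $\g$ is simple and noncompact, test families can exist only when $\g$ is split.
\end{theorem}

\begin{proof}
By Theorem \ref{flag}, $S$ is dense if and only if $\Theta(S)=\emptyset$. So the two conditions are sufficient by Theorem \ref{main}. The same theorem shows that they are necessary: take $S=G$ for the first, and the semigroups of Lemma \ref{realize} for the second.

The loop $c_\alpha$ lies in a fiber of $\F\to\F_{\Sigma\setminus\{\alpha\}}$, which is a sphere of dimension $d_\alpha=\dim(\g_\alpha+\g_{2\alpha})$. If $d_\alpha>1$, the loop is contractible, so its lift $\exp(tZ_\alpha)v$ to the double covering in the proof of Proposition \ref{suff} is closed. Thus, for every proximal $V$,
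\begin{equation}\label{mult}
\Odd(V)\subset\{\alpha\in\Sigma;\ d_\alpha=1\}.
\end{equation}
If a test family exists, then $d_\alpha=1$ for all $\alpha\in\Sigma$, so all restricted root spaces are lines. A noncompact simple Lie algebra with this property is split.
\end{proof}

In particular, a test family for ${\rm Sl}(d,\R)$ has at least $d-1$ members. For split groups the criterion of \cite{CCSV} takes the following form.

\begin{corollary}\label{split}
Let $\g$ be split semisimple, and let $G$ be the corresponding analytic subgroup of the simply connected complex group. A connected full semigroup $S\subset G$ is dense if and only if it has no invariant cone in any fundamental representation. If $S$ is also path connected or $\sigma$-compact, this is equivalent to $S=G$.
\end{corollary}

\begin{proof}
The fundamental representation attached to $\alpha$ is real and proximal, with $\Odd(V)=\{\alpha\}$. So Theorem \ref{test} applies. In the last case $\inte S\ne\emptyset$ by Theorem \ref{interior}. If $S$ is dense, it meets $g(\inte S)^{-1}$ for every $g\in G$, whence $g\in S$.
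\end{proof}

Adding the adjoint representation removes the hypothesis that $S$ is full.

\begin{corollary}\label{sl}
Let $d\ge3$. A connected semigroup $S\subset{\rm Sl}(d,\R)$ is dense if and only if it has no invariant cone in any of the spaces $\bigwedge^1\R^d,\ldots,\bigwedge^{d-1}\R^d$ and $\mathfrak{sl}(d,\R)$. If $S$ is also path connected or $\sigma$-compact, this is equivalent to $S={\rm Sl}(d,\R)$.
\end{corollary}

\begin{proof}
We have $\Odd(\mathfrak{sl}(d,\R))=\{1,d-1\}$, so a dense semigroup has no cone in these spaces. Conversely, suppose that there are no cones. Then $S\ne\{1\}$, so the connected closed subgroup generated by $S$ has a nonzero Lie algebra. This is an invariant subspace of $\mathfrak{sl}(d,\R)$, hence the whole space. Thus $S$ is full and Corollary \ref{split} applies.
\end{proof}

The same method applies to Hamiltonian bilinear systems. Let $\bigwedge_0^k\R^{2n}$ denote the kernel of the contraction with the symplectic form in $\bigwedge^k\R^{2n}$.

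\begin{corollary}
Suppose that $A$ and $B$ generate $\mathfrak{sp}(2n,\R)$. Then (\ref{bil}) is controllable in $\R^{2n}\setminus\{0\}$ if and only if its semigroup has no invariant cone in any of the spaces $\bigwedge_0^k\R^{2n}$, $1\le k\le n$.
\end{corollary}

\begin{proof}
The semigroup $S$ of the system is path connected and full in $G={\rm Sp}(2n,\R)$, so it has interior points. If $S=G$, the system is controllable. If the system is controllable, then $S$ is transitive on the flag manifold $\mathbb P^{2n-1}$, and $S=G$ by Theorem \ref{flag}. The spaces in the statement are the fundamental representations, so Corollary \ref{split} completes the proof.
\end{proof}

\section{Convex sets and reducible representations}

We keep the standing hypotheses of Section 4: $G$ is connected and semisimple with finite center, and $S$ is connected and full. As in the case of exterior products \cite{CCSV}, cones can be replaced by convex sets.

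\begin{proposition}
Let $V$ be irreducible with highest weight $\lambda\ne0$. There is an $S$-invariant convex set different from $\emptyset$, $\{0\}$ and $V$ if and only if $V$ is $\Theta(S)$-admissible.
\end{proposition}

\begin{proof}
A cone is such a set. Conversely, let $D$ be the closure of such a set. It is $T$-invariant, it differs from $V$ by convexity, and it spans $V$ by irreducibility. Since $h$ has the eigenvalue $e^{\lambda(H)}>1$, the set $D$ is unbounded. Its recession cone $\{u;\ D+u\subset D\}$ is therefore an $S$-invariant cone. Now apply Theorem \ref{main}.
\end{proof}

In a reducible representation the natural question is whether a pointed and generating invariant cone exists. Given any representation $V$, let $V_+$ be the sum of its $\Theta(S)$-admissible subrepresentations. Denote by $r(g)$ and $r_+(g)$ the spectral radii of $g$ on $V$ and on $V_+$, with $r_+=0$ if $V_+=\{0\}$.

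\begin{lemma}\label{trace}
There are a finite set $\Phi\subset\inte T$ and $c>0$ such that the operator norm on $V$ satisfies $\|g\|\le c\max_{f\in\Phi}r(gf)$ for all $g\in G$.
\end{lemma}

\begin{proof}
The span $\mathcal B$ of $G$ in ${\rm End}(V)$ is closed under transposition, so the trace form is nondegenerate on it. By analyticity the open set $\inte T$ spans $\mathcal B$. Let $\Phi\subset\inte T$ give a basis. Then $X\mapsto\max_{f\in\Phi}|\tr(Xf)|$ is a norm on $\mathcal B$, and $|\tr(gf)|\le r(gf)\dim V$.
\end{proof}

\begin{theorem}
Let $S$ be a connected full semigroup in a connected semisimple Lie group with finite center. A representation $V$ contains a pointed and generating $S$-invariant cone if and only if $r(g)=r_+(g)$ for all $g\in S$.
\end{theorem}

\begin{proof}
Suppose that $r=r_+$ on $S$, and hence on $T$. Then $V_+\neq\{0\}$, and Lemma \ref{trace} gives a constant $c_1$ with $\|g\|\le c_1\|g|_{V_+}\|$ for $g\in S$. The direct sum of cones given by Proposition \ref{suff} is a pointed invariant cone $W_+$ that generates $V_+$. Take $u$ in the interior of $W_+$ relative to $V_+$, and $\xi\in V^*$ positive on $W_+\setminus\{0\}$.

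If a nonzero $X\in{\rm End}(V_+)$ preserves $W_+$, then $Xu\ne0$. Indeed, otherwise $\pm Xy=X(u\pm y)\in W_+$ for all small $y$, which forces $X=0$. By compactness, $\xi(Xu)/\|X\|$ has a positive lower bound over all such $X$. So there is $c_2>0$ with $\xi(gu)\ge2c_2\|g\|$ for all $g\in S$. Let $D\subset V$ be the ball with center $u$ and radius $c_2/\|\xi\|$. For some $c_3>0$,
\[
\xi(gy)\ge c_2\|g\|\ge c_3\|gy\|\qquad(g\in S,\ y\in D).
\]
The closed convex cone generated by $SD$ is invariant and has interior points. It lies in $\{y;\ \xi(y)\ge c_3\|y\|\}$, so it is pointed.

Conversely, let a pointed and generating invariant cone be given, and suppose that $r(g)>r_+(g)$ for some $g\in S$. By Lemma \ref{trace} and the spectral radius formula, for large $k$ there is $f\in\Phi$ with
\[
r(g^kf)\ge c^{-1}r(g)^k>\|g^kf|_{V_+}\|\ge r_+(g^kf).
\]
So the open set $O=\{y\in\inte T;\ r(y)>r_+(y)\}$ is nonempty. It is stable under positive powers.

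Semisimple elements are dense in $G$, so $O$ contains a product $ea=ae$ with $e$ in a compact subgroup and $a$ conjugate into $\exp\mathfrak a$. Replace $e$ by a nearby element of finite order in the closed group that it generates, and take a power. This shows that $O$ meets a conjugate of $\exp\mathfrak a$. After changing the choices of Section 2 and perturbing inside $\mathfrak a$, we find $h=\exp H\in O$ such that $H\in\mathfrak a^+$ and distinct weights of $V$ have distinct values at $H$. Let $\lambda$ be the weight with the largest value. Proposition \ref{nec} gives $r_+(h)\ge e^{\lambda(H)}=r(h)$, a contradiction.
\end{proof}

\section{Examples}

\begin{example}
Every irreducible representation of ${\rm Sl}(d,\R)$ is proximal. Write its highest weight as $\sum n_k\omega_k$, where $\omega_k$ is the highest weight of $\bigwedge^k\R^d$. A connected full semigroup has an invariant cone there exactly when $n_k$ is even for all $k\notin\Theta(S)$. For instance, the symmetric system in $\R^4$ studied in \cite[Section 6]{CCSV} has flag type $\{2\}$. It therefore preserves a cone exactly when $n_1$ and $n_3$ are both even. In particular it preserves none in $\mathfrak{sl}(4,\R)$.
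\end{example}

\begin{example}
Let $G={\rm SO}_0(p,q)$, $1\le p<q$, act on $V=\R^{p+q}$. The simple roots are $\alpha_i=\varepsilon_i-\varepsilon_{i+1}$ for $i<p$ and $\alpha_p=\varepsilon_p$, and $V$ is proximal with $\lambda=\varepsilon_1$. If $p=1$, then $\Odd(V)=\emptyset$, which accounts for the Lorentz cone. If $p\ge2$, then $\Odd(V)=\{\alpha_1\}$. So a connected full semigroup has an invariant cone in $V$ exactly when $\alpha_1\in\Theta(S)$.
\end{example}

\begin{example}
Let $G$ be a complex semisimple group, ${\rm Sl}(d,\mathbb H)$, or ${\rm SO}_0(1,q)$ with $q\ge3$. Then $d_\alpha>1$ for all simple roots, so (\ref{mult}) gives $\Odd(V)=\emptyset$ for every proximal $V$. Hence a connected full semigroup, however small, preserves a cone in an irreducible representation only if $G$ itself preserves one.
\end{example}

\begin{example}
Let $Y\subset{\rm Sl}(d,\R)$, $d\ge3$, be a continuum that contains some matrix $y$ and its square. It may be a nowhere rectifiable arc, or contain no arcs at all. The semigroup $\bigcup_{k\ge1}Y^k$ is $\sigma$-compact, and it is connected because $y^{k+1}\in Y^k\cap Y^{k+1}$. By Corollary \ref{sl}, every matrix of determinant one is a product of elements of $Y$ if and only if $Y$ has no invariant cone in $\bigwedge^k\R^d$, $1\le k\le d-1$, or in $\mathfrak{sl}(d,\R)$.
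\end{example}

\end{document}
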